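# The Price of Fair Calibration in System-Optimal Routing with User Constraints

Claude

*Autonomous unpublished manuscript*

The route-guidance system of Jahn, Möhring, Schulz, and Stier-Moses minimizes total travel time over the paths whose *normal length* is nearly minimal. Schulz and Stier-Moses [Networks 48 (2006), 223–234] showed that, with equilibrium travel times as normal lengths, its output costs no more than the user equilibrium and has unfairness at most $p+1$ for polynomial latencies of degree $p$. We ask how far any choice of normal lengths can improve this result, for latencies $r+qx^p$ with a common exponent $p$. For a single origin–destination pair, and with ties among optimal flows broken by the traffic authority, we determine the exact worst-case cost of reaching each unfairness level $u\in(1,p+1)$. This cost always exceeds that of the equilibrium, and the ratio grows like $(u-1)^{-p/(p+1)}$ as $u\to1$. The same asymptotic formula, including its constant, holds for any number of pairs with separate origins. For affine latencies, we obtain the same order of growth in all multicommodity networks and under any tie-breaking rule.

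**Keywords:** route guidance; constrained system optimum; unfairness; selfish routing; multicommodity flows

## 1. INTRODUCTION

Drivers are unlikely to follow a guidance system that sends some of them on much slower routes than others who make the same trip. Jahn et al. [8] addressed this difficulty by screening paths before optimizing. Each arc receives a fixed normal length, and a path is eligible if its normal length is within a tolerance factor of the shortest one. The system then returns a cheapest flow on the eligible paths, called a constrained system optimum.

Schulz and Stier-Moses [12] analyzed two ways of calibrating this system, and recommended equilibrium travel times as normal lengths. With this choice, guidance never increases the total travel time. Moreover, for polynomial latencies of degree $p$, the travel times of two users with the same origin–destination (OD) pair differ by a factor of at most $p+1$. However, the unconstrained system optimum satisfies the same fairness bound [7]. In the worst case, therefore, the constraints provide no additional fairness. One may suspect that better normal lengths would do so, since the equilibrium itself is perfectly fair.

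In this article, we show that no calibration improves the fairness guarantee without losing the efficiency guarantee, and we quantify the loss. We let the authority choose arbitrary normal lengths and an arbitrary tolerance factor, with full knowledge of the instance. The *price of fair calibration* is the worst-case ratio between the cost of the best constrained system optimum with unfairness at most $u$ and the cost of a benchmark. The benchmark is either the equilibrium or the system optimum. We consider latencies $r+qx^p$ with a common exponent, which include affine functions and the quartic functions of the Bureau of Public Roads.

For a single OD pair, we compute this price exactly for both benchmarks and all $1<u<p+1$. With affine latencies and $\sqrt2\le u<2$, it equals $3-u$ relative to the equilibrium. With quartic latencies, lowering the unfairness guarantee from 5 to 2 can make guided traffic more than eight times as costly as unguided traffic. For $u=1+\varepsilon$, the price is $\Theta(\varepsilon^{-p/(p+1)})$. The lower bounds apply to every method that first selects paths and then minimizes total travel time over them.

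Section 2 defines the model, reviews earlier work, and shows how to turn a selection of paths into normal lengths. Section 3 treats a single OD pair: it constructs instances with parallel arcs and proves that no network is worse. Section 4.1 shows that additional pairs with separate origins change the price by a factor of only $1+o(1)$ as $\varepsilon\to0$. Section 4.2 treats arbitrary instances with affine latencies. There we find normal lengths for which *every* constrained system optimum is $(1+\varepsilon)$-fair and costs at most $18/\sqrt\varepsilon$ times the optimum, for $0<\varepsilon\le1$.

## 2. PRELIMINARIES

An instance consists of a directed multigraph $G=(V,A)$, a set $K$ of OD pairs, and a latency function for each arc. Pair $k$ has distinct terminals $s_k,t_k$, demand $d_k>0$, and a nonempty set $\mathcal P_k$ of simple $s_k$-$t_k$-paths. We fix an integer $p\ge1$. Except in Proposition 3.7, latencies have the form
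$$\ell_a(x)=r_a+q_ax^p,\qquad r_a,q_a\ge0.$$
For a vector $w$ indexed by arcs, we write $w_P:=\sum_{a\in P}w_a$. In particular, $r_P$ is the free-flow travel time of $P$.

A flow $x$ distributes each demand over the corresponding paths. It induces arc loads $x_a$ and path latencies $\ell_P(x):=\sum_{a\in P}\ell_a(x_a)$. Its cost is
$$C(x):=r\cdot x+Q(x),\qquad\text{where } Q(x):=\sum_{a\in A}q_ax_a^{p+1}.$$
Scalar products always refer to arc loads. We also apply this notation to a part of a flow, which is then evaluated as if it were alone in the network. Both $C$ and $Q$ are superadditive on nonnegative vectors.

A flow is *$u$-fair* if $\ell_P(x)\le u\,\ell_{P'}(x)$ for all used paths $P,P'$ of the same pair. The least such $u$ is its *unfairness*. A *user equilibrium* $f^{\rm UE}$ uses only paths of minimum latency, and a *system optimum* $f^{\rm SO}$ minimizes $C$. We assume that $C(f^{\rm SO})>0$.

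A *calibration* consists of normal lengths $\tau\in\mathbb R_{\ge0}^A$ and a tolerance factor $\varphi\ge1$. A path $P\in\mathcal P_k$ is *eligible* if $\tau_P\le\varphi T_k$, where $T_k:=\min_{P'\in\mathcal P_k}\tau_{P'}$. A *constrained system optimum* minimizes $C$ among the flows on eligible paths.

The marginal latency of arc $a$ is $\ell_a^*(x):=r_a+(p+1)q_ax^p$. We call a flow *balanced* if, for each $k$, all used paths of pair $k$ have the same marginal latency $\lambda_k$. By convexity, a flow on a prescribed set of paths is cheapest among such flows if and only if it is balanced and no prescribed path of any pair $k$ has marginal latency below $\lambda_k$ [4]. Since $(p+1)\ell_P=\ell_P^*+p\,r_P$, the used paths of a balanced flow satisfy
$$\ell_P(x)=\frac{\lambda_k+p\,r_P}{p+1}.\tag{2.1}$$

### 2.1. The Price of Fair Calibration

For a given instance, let $C_u$ be the infimum of $C(x)$ over all $u$-fair flows $x$ that are constrained system optima for some calibration. Such flows exist, because generic normal lengths and $\varphi=1$ leave one path per pair. This definition lets the authority choose among several optimal flows. For a class of instances, we define
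$$\rho^{\rm UE}(u):=\sup\frac{C_u}{C(f^{\rm UE})},\qquad \rho^{\rm SO}(u):=\sup\frac{C_u}{C(f^{\rm SO})}.$$
The class will be specified in each statement. For $u\ge p+1$, the choice $\tau=0$ gives $\rho^{\rm SO}(u)=1$. We therefore concentrate on $1<u<p+1$.

The closest earlier work is [12]. It proves the bound $p+1$ for all normal lengths, extending results on system optima [7, 10], and observes that the bound is attained with equilibrium normal lengths. It does not optimize over calibrations. Benita et al. [5] determined the price of anarchy when all available paths have similar free-flow times, which concerns the efficiency of one particular screening rule.

Angelelli et al. [1] pointed out that paths selected in advance can be unfair once they are loaded. Several articles constrain experienced travel times directly [3, 9, 13]. In those models the equilibrium is feasible, so fairness never costs more than the price of anarchy. For affine latencies and $\varepsilon\le1$, for example, Christodoulou et al. [6] give a $(1+\varepsilon)$-approximate equilibrium of cost at most $\frac{4}{(3-\varepsilon)(1+\varepsilon)}C(f^{\rm SO})$. Such flows are generally not balanced, so the system of Jahn et al. cannot return them. We are not aware of earlier work that determines $\rho^{\rm UE}(u)$ or $\rho^{\rm SO}(u)$ for $u<p+1$, or shows that they are finite.

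### 2.2. From Path Sets to Normal Lengths

An instance has *separate origins* if, for each $k$, the arcs leaving $s_k$ lie on no path of another pair. Every instance with a single OD pair has this property. The last step of the next proof adapts the padding construction of [12, Lemma 3.1].

**Lemma 2.1.** *Consider an instance with separate origins, and let $f$ be a user equilibrium or a system optimum. Every balanced flow $x$ that uses only paths used by $f$ is a constrained system optimum for some calibration.*

**Proof.** Set $\tau_a^0:=\ell_a(f_a)$ in the first case and $\tau_a^0:=\ell_a^*(f_a)$ in the second. All paths of pair $k$ used by $f$ have the minimum $\tau^0$-length, which we denote by $T_k^0$. Let $m_a:=\ell_a^*(x_a)$. If $\tau_a^0=0$, then $r_a=0$, and either $q_a=0$ or $f_a=x_a=0$. Hence $m_a=0$. For small $\delta>0$, it follows that
$$\tau:=\tau^0-\delta m\ge\tau^0/2\ge0.$$
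The paths of pair $k$ used by $x$ have $\tau$-length $B_k:=T_k^0-\delta\lambda_k$. Any $P\in\mathcal P_k$ with $\tau_P\le B_k$ satisfies $\delta m_P=\tau_P^0-\tau_P\ge\delta\lambda_k$. Thus $x$ is a cheapest flow on the path sets $\{P\in\mathcal P_k:\tau_P\le B_k\}$, and it remains to make exactly these paths eligible.

We have $T_k\le B_k$. Choose $\varphi>1$ so close to 1 that $\varphi T_k\le B_k$ whenever $T_k<B_k$, and that no path of pair $k$ has length in $(T_k,\varphi T_k]$ whenever $T_k=B_k$. For each pair of the first kind, add $M_k:=(B_k-\varphi T_k)/(\varphi-1)\ge0$ to the length of every arc leaving $s_k$. This lengthens all paths of pair $k$ by $M_k$ and affects no other pair. The claim follows from $\varphi(T_k+M_k)=B_k+M_k$. ∎

If each pair may have its own tolerance factor, neither padding nor separate origins are needed: take $\varphi_k=B_k/T_k$, or $\varphi_k=1$ if $T_k=0$. In particular, for a single pair and $f=f^{\rm UE}$, an arbitrarily small perturbation of the normal lengths recommended in [12] suffices.

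## 3. A SINGLE OD PAIR

By (2.1), a balanced flow is fair only if its paths have similar free-flow times. We exploit this by spreading the capacity of a network over arcs whose free-flow times are slightly too far apart.

### 3.1. Ladder Instances

For $0\le b<1$, let $e(b)$ be an arc with latency $b+(1-b)x^p$. One unit of flow on $e(b)$ costs 1. At marginal latency $\lambda$, the arc carries
$$\xi(b,\lambda):=\left(\frac{(\lambda-b)_+}{(p+1)(1-b)}\right)^{1/p}$$
units. For $0\le b\le c<1$, define $\Lambda(b,c)$ and $U(b,c)$ by
$$\xi(b,\Lambda(b,c))+\xi(c,\Lambda(b,c))=1,\qquad U(b,c):=\frac{\Lambda(b,c)+pc}{\Lambda(b,c)+pb}.$$
These are the marginal latency and the unfairness of the optimal unit flow on the parallel arcs $e(b)$ and $e(c)$.

**Lemma 3.1.** *The function $\Lambda$ is well defined, continuous, and nondecreasing in both arguments, and $c<\Lambda(b,c)\le1$. The function $U$ is nonincreasing in $b$ and strictly increasing in $c$. Moreover, $U(b,b)=1$ and $\lim_{c\to1}U(b,c)=(p+1)/(1+pb)$.*

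**Proof.** The sum $\xi(b,\lambda)+\xi(c,\lambda)$ is continuous, and strictly increasing in $\lambda\ge b$. It is below 1 at $\lambda=c$ and equals $2(p+1)^{-1/p}\ge1$ at $\lambda=1$. For $\lambda\le1$, the function $\xi$ is nonincreasing in its first argument. This proves the assertions on $\Lambda$ and gives the limit of $U$. The formula
$$U(b,c)=1+\frac{p(c-b)}{\Lambda(b,c)+pb}$$
gives the monotonicity in $b$. For $0<h<1-c$, we have $\xi(c+h,\lambda+h)\ge\xi(c,\lambda)$, and so $\Lambda(b,c+h)\le\Lambda(b,c)+h$. The fraction $(c-b)/(\Lambda(b,c)+pb)$ is less than 1. It therefore increases strictly when its numerator grows by $h$ and its denominator grows by at most $h$. ∎

Fix $u\in(1,p+1)$ and set $b_0:=0$. As long as $(p+1)/(1+pb_i)>u$, let $b_{i+1}\in(b_i,1)$ be the unique solution of $U(b_i,b_{i+1})=u$. Then
$$b_{i+1}-b_i=\frac{u-1}{p}\bigl(\Lambda(b_i,b_{i+1})+pb_i\bigr).\tag{3.1}$$
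Since $\Lambda\ge\Lambda(0,0)=(p+1)2^{-p}$, the sequence ends at some index $n\ge1$.

The *ladder* for $u$ consists of the parallel arcs $e(b_0),\dots,e(b_n)$ and a unit demand. We denote its equilibrium cost by $\omega=\omega_p(u)$ and its optimal cost by $\sigma=\sigma_p(u)$. They are given by
$$\sum_{i=0}^n\left(\frac{(\omega-b_i)_+}{1-b_i}\right)^{1/p}=1,\qquad \sigma=\min_{t\ge0,\ \sum_i t_i=1}\ \sum_{i=0}^n\bigl(b_it_i+(1-b_i)t_i^{p+1}\bigr).\tag{3.2}$$
As $n\ge1$, we have $0<\sigma\le\omega<1$.

**Lemma 3.2.** *For instances with a single OD pair and parallel arcs, $\rho^{\rm UE}(u)\ge1/\omega_p(u)$ and $\rho^{\rm SO}(u)\ge1/\sigma_p(u)$.*

**Proof.** Take $u'>u$ close to $u$. By continuity and the strict monotonicity of $U$, the first $n+1$ values $b_0',\dots,b_n'$ of the ladder for $u'$ exist and converge to $b_0,\dots,b_n$ as $u'\to u$. Consider the corresponding parallel arcs with unit demand.

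Suppose that a balanced flow with marginal latency $\lambda$ uses two arcs $i<j$. Then $\xi(b_i',\lambda)+\xi(b_j',\lambda)\le1$, so $\lambda\le\Lambda(b_i',b_j')$. By (2.1), the unfairness is at least
$$U(b_i',b_j')\ge U(b_i',b_{i+1}')=u'>u.$$
Hence every $u$-fair balanced flow uses a single arc and costs 1. The equilibrium and optimal costs converge to $\omega$ and $\sigma$ as $u'\to u$. ∎

The proof uses only that constrained system optima are balanced. The bound therefore persists if the authority may prescribe arbitrary sets of paths.

### 3.2. A Matching Upper Bound

In a general network, it is not enough to keep paths with similar free-flow times. By (2.1), we also need the marginal latency to be large. We achieve this by discarding paths for as long as the cost budget allows.

We call a nonempty set $S\subseteq\mathcal P_k$ *safe* if, in every balanced flow that routes pair $k$ on paths of $S$, the latencies of the used paths of pair $k$ are within a factor $u$ of each other. The other pairs may use any paths, which will matter in Section 4.1.

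**Lemma 3.3.** *Let $y$ route the demand of pair $k$ only, and let $\theta>0$. Suppose that*

*(a) $C(y)\le\sigma\theta d_k$, or*

*(b) $\ell_P(y)\le\omega\theta$ for every path $P$ used by $y$.*

*Then the demand of pair $k$ can be routed by a flow $z$ with $C(z)\le\theta d_k$ on a safe set of paths that are all used by $y$.*

**Proof.** After changing the units of flow and time, we may assume that $d_k=\theta=1$. For a flow $v$ of pair $k$ with value $|v|>0$, let
$$\bar r(v):=\frac{r\cdot v}{|v|},\qquad \bar q(v):=\frac{Q(v)}{|v|^{p+1}}.$$
The unit flow $v/|v|$ costs $\bar r(v)+\bar q(v)$. We call a set of paths *affordable* if it supports a unit flow of cost at most 1.

Put $b_{n+1}:=1$ and $b_{n+2}:=\infty$. For $0\le i\le n+1$, let $S_i$ contain the paths used by $y$ with $b_i\le r_P<b_{i+1}$. Let $y^i$ be the part of $y$ on $S_i$, and let $t_i:=|y^i|$.

We claim that one of $S_0,\dots,S_n$ is affordable. Otherwise, every $i\le n$ with $t_i>0$ satisfies
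$$\frac{C(y^i)}{t_i}=(1-t_i^p)\,\bar r(y^i)+t_i^p\bigl(\bar r(y^i)+\bar q(y^i)\bigr)>b_i+(1-b_i)t_i^p.\tag{3.3}$$

In case (a), add an arc of constant latency 1 to the ladder. The optimal cost remains $\sigma$, because the marginal latency of the ladder's optimum is at most $\Lambda(b_0,b_1)\le1$. By superadditivity, (3.3), and $C(y^{n+1})\ge t_{n+1}$, the cost of $y$ is at least that of the flow $(t_0,\dots,t_{n+1})$ in the enlarged ladder. The inequality is strict unless $t_{n+1}=1$, in which case $C(y)\ge1$. Either way $C(y)>\sigma$, a contradiction.

In case (b), we have $t_{n+1}=0$ because $\omega<1$. The left-hand side of (3.3) is at most $\omega$. Hence every positive $t_i$ is strictly smaller than the $i$th term of the first sum in (3.2). This contradicts $\sum_it_i=1$ and proves the claim.

Now let $S$ be an inclusion-minimal affordable subset of some $S_i$ with $i\le n$. It suffices to show that $S$ is safe. Consider a balanced flow $x$ that routes pair $k$ on $S$ and uses at least two of its paths. Let $\lambda$ be their marginal latency, and let $b$ and $c$ be the smallest and largest of their free-flow times. Then $b_i\le b\le c<b_{i+1}$.

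Split the flow of pair $k$ into the flow $v$ on one path with free-flow time $c$ and the remainder $v'$. Both parts use proper subsets of $S$, which are not affordable. Averaging $\ell_P^*(x)\ge\ell_P^*(v)$ over the paths of $v$ gives
$$\lambda\ge\bar r(v)+(p+1)\bar q(v)|v|^p\ge\bar r(v)+(p+1)\bigl(1-\bar r(v)\bigr)|v|^p.$$
Thus $|v|\le\xi(c,\lambda)$. In the same way, $|v'|\le\xi(\bar r(v'),\lambda)$, where $b\le\bar r(v')\le c$.

If $\lambda\le1$, we obtain $1\le\xi(c,\lambda)+\xi(b,\lambda)$, and hence $\lambda\ge\Lambda(b,c)$. If $\lambda>1$, the latter inequality holds as well. By (2.1) and Lemma 3.1, the unfairness of pair $k$ is
$$\frac{\lambda+pc}{\lambda+pb}\le U(b,c)\le U(b_i,c)\le u.$$
For $i=n$, the last step uses $U(b_n,c)<(p+1)/(1+pb_n)\le u$. ∎

**Theorem 3.4.** *For instances with a single OD pair and latencies $r_a+q_ax^p$, and for all $1<u<p+1$,*
$$\rho^{\rm UE}(u)=\frac1{\omega_p(u)}>1\qquad\text{and}\qquad\rho^{\rm SO}(u)=\frac1{\sigma_p(u)}.$$

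**Proof.** The lower bounds are Lemma 3.2. For the upper bounds, apply Lemma 3.3(b) with $y=f^{\rm UE}$ and $\theta d_k=C(f^{\rm UE})/\omega$, or Lemma 3.3(a) with $y=f^{\rm SO}$ and $\theta d_k=C(f^{\rm SO})/\sigma$. A cheapest flow on the resulting safe set is balanced, hence $u$-fair, and costs at most $\theta d_k$. By Lemma 2.1, it is a constrained system optimum. ∎

As with the price of anarchy [11], parallel arcs form the worst case. Here, however, the number of arcs grows as $u$ approaches 1.

### 3.3. Evaluating the Bound

As $u\to p+1$, the ladder converges to Pigou's network with latencies $x^p$ and 1. Thus $\rho^{\rm SO}$ jumps from 1 to at least the full price of anarchy as soon as we ask for any improvement on the fairness bound of [12].

For $p=1$, we have $\Lambda\equiv1$ and $U(b,c)=(1+c)/(1+b)$. The ladder therefore has the values $b_i=u^i-1$ for all $i$ with $u^i<2$. Solving (3.2) for two arcs gives the following.

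**Corollary 3.5.** *For a single OD pair, affine latencies, and $\sqrt2\le u<2$, we have $\rho^{\rm UE}(u)=3-u$ and $\rho^{\rm SO}(u)=4/(1+u)$.*

The loss is much larger for $p=4$. Consider the two arcs $e(0)$ and $e(0.1)$ with unit demand. At marginal latency $0.4$, each would carry more than $1/2$. Hence $\Lambda(0,0.1)<0.4$ and $U(0,0.1)>2$, so every 2-fair constrained system optimum costs 1. The equilibrium costs less than $1/8$, because $8^{-1/4}+36^{-1/4}>1$.

**Corollary 3.6.** *For a single OD pair, fixed $p$, and $\varepsilon\to0$,*
$$\rho^{\rm UE}(1+\varepsilon)\sim\left(\frac{p^2\,2^p}{(p+1)^2\,\varepsilon}\right)^{p/(p+1)},\qquad \rho^{\rm SO}(1+\varepsilon)\sim\frac{2p+1}{(p+1)^{(p+2)/(p+1)}}\;\rho^{\rm UE}(1+\varepsilon).$$
*For $p=1$, these expressions are $1/\sqrt{2\varepsilon}$ and $3/(4\sqrt\varepsilon)$.*

**Proof.** Let $h:=\varepsilon(p+1)/(p2^p)$. By (3.1), all gaps $b_{i+1}-b_i$ lie between $h$ and $2^ph$. The stopping rule gives $b_n\to1$. It follows from (3.2) that $\omega\to0$. The gaps that start in $[0,\omega]$ are then $(1+o(1))h$, uniformly. Comparing the sum in (3.2) with an integral, we get
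$$1\sim\frac1h\int_0^\omega(\omega-b)^{1/p}\,db=\frac{p\,\omega^{(p+1)/p}}{(p+1)h},$$
which is the first formula.

The marginal latency $\lambda$ of the ladder's optimum solves $\sum_i\xi(b_i,\lambda)=1$. The same comparison gives $\lambda\sim(p+1)^{1/(p+1)}\omega$ and $\sum_ib_i\,\xi(b_i,\lambda)\sim p\lambda/(2p+1)$. By (2.1), $\sigma\sim(p+1)\lambda/(2p+1)$. ∎

The common exponent is essential for these upper bounds. Mixing two degrees makes fairness more expensive, even when all free-flow times vanish.

**Proposition 3.7.** *Let $p\ge2$, and allow all polynomial latencies of degree $p$ with nonnegative coefficients. Then $\rho^{\rm UE}(1+\varepsilon)=\Omega(\varepsilon^{-(p-1)})$, already for parallel arcs.*

**Proof.** Take a unit demand and $N$ parallel arcs with $\ell_i(x)=x^{p-1}(1+ix/N)$ for $i=1,\dots,N$. Using a single arc costs at least 1. The equilibrium costs at most $2N^{-(p-1)}$, because some arc carries at most $1/N$.

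Suppose that a constrained system optimum uses $j\ge2$ arcs, with common marginal latency $\lambda$. On a used arc, let $v_i:=ix_i/N\in[0,1]$. Then $\lambda=x_i^{p-1}(p+(p+1)v_i)$, and therefore
$$\frac iN\,\lambda^{1/(p-1)}=v_i\bigl(p+(p+1)v_i\bigr)^{1/(p-1)},\qquad \frac{\ell_i(x_i)}\lambda=\frac{1+v_i}{p+(p+1)v_i}.$$
Some arc carries at least $1/j$, so $\lambda^{1/(p-1)}\ge1/j$. For the smallest and largest used indices, the left-hand sides of the first equation thus differ by at least $(j-1)/(jN)\ge1/(2N)$. Its right-hand side is Lipschitz on $[0,1]$, so the two values of $v_i$ differ by $\Omega(1/N)$.

The logarithm of the right-hand side of the second equation has derivative at most $-1/(4p+2)$. The unfairness is consequently at least $1+c_p/N$, where $c_p>0$ depends only on $p$. Now choose the largest $N$ with $c_p/N>\varepsilon$. ∎

## 4. MULTIPLE OD PAIRS

Several OD pairs interact in two ways: they congest the same arcs, and they share one vector of normal lengths. Section 4.1 deals with the first interaction, and Section 4.2 deals with both.

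### 4.1. Separate Origins

A safe set remains safe whatever the other pairs do, so only the cost of the interaction has to be controlled. We select safe sets one pair at a time, avoiding paths that earlier pairs have loaded heavily. The cost estimate follows the familiar analysis of greedy load balancing in the $L_p$ norm [2].

**Theorem 4.1.** *For fixed $p$ and instances with separate origins, $\rho^{\rm UE}(u)$ and $\rho^{\rm SO}(u)$ are finite for all $u>1$. As $u\to1$,*
$$\rho^{\rm UE}(u)=\frac{1+o(1)}{\omega_p(u)}\qquad\text{and}\qquad\rho^{\rm SO}(u)=\frac{1+o(1)}{\sigma_p(u)}.$$
*The same holds for all instances if each pair may have its own tolerance factor.*

**Proof.** Only the upper bounds need proof. Let $f$ be the benchmark and $f^k$ its part for pair $k$. If $f=f^{\rm SO}$, put $\rho:=1/\sigma$ and $c_k:=C(f^k)$. If $f=f^{\rm UE}$, put $\rho:=1/\omega$, and let $c_k$ be $d_k$ times the equilibrium latency of pair $k$. In both cases, $\sum_kc_k\le C(f)$.

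Fix $\eta\in(0,1)$ and number the pairs. Suppose that $z^1,\dots,z^{k-1}$ have been chosen, and let $w_a:=q_a(z_a^1+\dots+z_a^{k-1})^p$. Remove from $f^k$ all paths with $w_P>w\cdot f^k/(\eta d_k)$. By Markov's inequality, they carry at most $\eta d_k$ units. Scale the rest up to a flow $y$ of value $d_k$. Then
$$C(y)\le(1-\eta)^{-(p+1)}C(f^k)\qquad\text{and}\qquad\ell_P(y)\le(1-\eta)^{-p}\ell_P(f)\ \text{ for all }P.$$
Lemma 3.3 gives a flow $z^k$ on a safe set of paths of $y$, with
$$C(z^k)\le(1-\eta)^{-(p+1)}\rho\,c_k\qquad\text{and}\qquad w\cdot z^k\le\frac{w\cdot f^k}\eta.$$
If $c_k=0$, we instead use a single path of $y$; its latency is identically zero.

There is a constant $D=D(p,\eta)$ such that
$$(s+t)^{p+1}-s^{p+1}\le(1+\eta)\,t^{p+1}+Ds^pt\qquad\text{for all }s,t\ge0.$$
Indeed, the mixed terms of the binomial expansion sum to at most $\eta t^{p+1}$ if $s\le2^{-(p+1)}\eta t$, and to at most a constant times $s^pt$ otherwise. Let $Z:=\sum_kz^k$. Summing this inequality over pairs and arcs yields
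$$C(Z)\le(1+\eta)\sum_kC(z^k)+\frac D\eta\sum_aq_aZ_a^pf_a.$$
By Hölder's inequality, the last sum is at most $C(Z)^{p/(p+1)}C(f)^{1/(p+1)}$. Hence $R:=C(Z)/C(f)$ satisfies
$$R\le\frac{1+\eta}{(1-\eta)^{p+1}}\,\rho+\frac D\eta R^{p/(p+1)}.$$
If $R\ge(D/\eta^2)^{p+1}$, the last term is at most $\eta R$. Consequently,
$$R\le\max\left\{\frac{1+\eta}{(1-\eta)^{p+2}}\,\rho,\ \left(\frac D{\eta^2}\right)^{p+1}\right\}.$$

A cheapest flow on the selected safe sets is $u$-fair and costs at most $C(Z)$. It is a constrained system optimum by Lemma 2.1, or by the remark after it. Since $\rho\to\infty$ as $u\to1$ and $\eta$ is arbitrary, the theorem follows. ∎

### 4.2. Affine Latencies in Arbitrary Networks

Without separate origins, making some paths eligible for one pair can force unwanted paths on another. For $p=1$, we overcome this by setting $\varphi=1$ and working with the polytope of load vectors,
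$$X:=\sum_{k\in K}d_k\operatorname{conv}\{\chi^P:P\in\mathcal P_k\},$$
where $\chi^P$ is the incidence vector of $P$. A flow uses only $\tau$-shortest paths if and only if its load vector minimizes $\tau\cdot x$ over $X$. A calibration with $\varphi=1$ thus selects a face of $X$.

All faces below are nonempty. We call a face *positive* if it is selected by some strictly positive $\tau$. A small perturbation of $\tau$ shows that every face of a positive face is positive. The *width* of a face $F$ is
$$W(F):=\max_{x\in F}r\cdot x-\min_{x\in F}r\cdot x.$$

We first find a cheap face of small width. The proof begins with a standard duality argument from traffic engineering (see, e.g., [14]).

**Lemma 4.2.** *Let $p=1$. For each integer $N\ge1$, there is a positive face $F$ with $\min_FC\le10N\,C(f^{\rm SO})$ and $W(F)\le4\,C(f^{\rm SO})/N$.*

**Proof.** Scale time so that $C(f^{\rm SO})=1$. Among the optimal load vectors, choose $x$ with the smallest coordinate sum. As $C$ is nondecreasing, $x$ solves the linear program $\min\{\mathbf 1\cdot x':x'\in X,\ x'\le x\}$. Let $\mu\ge0$ be optimal multipliers of the constraints $x'\le x$. Then $x$ minimizes $(\mathbf 1+\mu)\cdot x'$ over $X$, so it lies in a positive face $F_0$.

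Write $x$ as the mean of a random vertex $Y$ of $F_0$, and choose the distribution to maximize $\mathbb E(r\cdot Y)^2$. Since $r\cdot x\le1$, we have $r\cdot Y\le2$ with probability at least $1/2$. Partition $[0,2]$ into $N$ intervals of equal length. Let $\pi_j$ be the probability that $r\cdot Y$ falls in the $j$th interval, and, if $\pi_j>0$, let $x^j$ be the corresponding conditional mean of $Y$. Superadditivity and the Cauchy–Schwarz inequality give
$$\sum_j\pi_j^2\,Q(x^j)\le Q(x)\le1,\qquad\sum_j\pi_j^2\ge\frac1{4N}.$$
Hence some $j$ satisfies $Q(x^j)\le4N$. Let $c$ be the midpoint of its interval.

Every random vertex $Y'$ of $F_0$ with mean $x^j$ satisfies $\mathbb E(r\cdot Y'-c)^2\le1/N^2$. Otherwise, substituting it for the conditional distribution of $Y$ would preserve the mean and increase $\mathbb E(r\cdot Y)^2$. Call a vertex $v$ *far* if $|r\cdot v-c|>2/N$. By Markov's inequality, $Y'$ is far with probability at most $1/4$.

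Choose $Y'$ to maximize this probability, and let $x'$ be its mean conditioned on not being far. Then $x'\le\frac43x^j$ coordinatewise, so
$$C(x')\le\tfrac{16}9\cdot4N+\tfrac43\cdot2\le10N.$$
Let $F$ be the smallest face containing $x'$. The point $x'$ is a convex combination of the vertices of $F$ with all coefficients positive. If one of these vertices were far, we could increase the probability that $Y'$ is far. Thus none is far, and $W(F)\le4/N$. ∎

Small width controls differences in free-flow times only on average over the pairs. The next lemma makes every pair fair, at a cost that does not depend on the size of the network.

**Lemma 4.3.** *Let $p=1$ and $\varepsilon>0$. Every face $F$ contains a face $F'$ such that $\min_{F'}C\le\min_FC+W(F)/\varepsilon$, and every flow whose load vector minimizes $C$ on $F'$ is $(1+\varepsilon)$-fair.*

**Proof.** Write $W:=W(F)$, $\langle v,v'\rangle:=\sum_aq_av_av_a'$, and $\|v\|^2:=\langle v,v\rangle$. For a face $H$, let $\operatorname{lin}H$ be the linear space parallel to its affine hull.

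Let $x_1$ be an extreme point of the set of minimizers of $C$ on $F$, and let $F_1$ be the smallest face containing it. The form $\langle\cdot,\cdot\rangle$ is positive definite on $\operatorname{lin}F_1$. Indeed, along a nonzero direction $v\in\operatorname{lin}F_1$ with $\|v\|=0$, the cost would be affine. It would then be constant by optimality, which contradicts extremality.

We construct faces $F_1\supsetneq F_2\supsetneq\cdots$ such that the minimizer $x_i$ of $C$ on $F_i$ lies in the relative interior of $F_i$. This property implies that
$$C(x_i+v)=C(x_i)+\|v\|^2\qquad\text{for all }v\in\operatorname{lin}F_i.\tag{4.1}$$
Let $z_i\in\operatorname{lin}F_i$ be the vector with $\langle z_i,v\rangle=r\cdot v$ for all $v\in\operatorname{lin}F_i$. Our potential is $\Gamma_i:=\|z_i\|^2=r\cdot z_i$. Put
$$t_i:=\sup\{t\ge0:\ x_i+tz_i\in F_i\text{ and }x_i-tz_i\in F_i\}>0.$$
We stop if $t_i\ge1/\varepsilon$. Otherwise, one of the points $x_i\pm t_iz_i$ lies in a proper face $H$ of $F_i$. Let $x_{i+1}$ minimize $C$ on $H$, and let $F_{i+1}$ be the smallest face containing $x_{i+1}$. The dimension decreases, so the process stops.

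We first bound the cost of a step. Let $\nu:=x_{i+1}-x_i\ne0$. By (4.1), $x_{i+1}$ is the point of $H$ nearest to $x_i$. Therefore $\langle y-x_{i+1},\nu\rangle\ge0$ for all $y\in H$. It follows that $\nu$ is orthogonal to $\operatorname{lin}F_{i+1}$. Taking for $y$ the point $x_i\pm t_iz_i$ that lies in $H$, we also get $t_i|\langle z_i,\nu\rangle|\ge\|\nu\|^2$. Since $z_{i+1}$ is the orthogonal projection of $z_i$ onto $\operatorname{lin}F_{i+1}$, Bessel's inequality gives
$$\Gamma_i-\Gamma_{i+1}\ge\frac{\langle z_i,\nu\rangle^2}{\|\nu\|^2}\ge\frac{\|\nu\|^2}{t_i^2}=\frac{C(x_{i+1})-C(x_i)}{t_i^2}.$$

Both points $x_i\pm t_iz_i$ belong to $F$, so $2t_i\Gamma_i\le W$. Thus $t_i^2\le\psi(\Gamma_i)$, where $\psi(\Gamma):=\min\{1/\varepsilon,\,W/(2\Gamma)\}^2$. As $\psi$ is nonincreasing, the total increase in cost is at most
$$\sum_i\psi(\Gamma_i)(\Gamma_i-\Gamma_{i+1})\le\int_0^\infty\psi(\Gamma)\,d\Gamma=\frac W\varepsilon.$$

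It remains to prove fairness. Let $F'$, $x$, and $z$ denote the final face and vectors. The points $x\pm z/\varepsilon$ are nonnegative, so $|z_a|\le\varepsilon x_a$ for all arcs $a$. Suppose that a flow with load vector $x$ uses $P,P'\in\mathcal P_k$, where $r_P\ge r_{P'}$. Flow can be shifted between these paths in both directions, and so $v:=\chi^P-\chi^{P'}\in\operatorname{lin}F'$.

By (4.1), the two paths have the same marginal latency. With $g_a:=q_ax_a$, this reads $r_P+2g_P=r_{P'}+2g_{P'}$. Hence $g_P\le g_{P'}\le\ell_{P'}(x)$, and
$$0\le\ell_P(x)-\ell_{P'}(x)=\frac{r\cdot v}2=\frac{\langle z,v\rangle}2\le\frac\varepsilon2\,(g_P+g_{P'})\le\varepsilon\,\ell_{P'}(x).\qquad∎$$

**Theorem 4.4.** *Consider any instance with affine latencies, and let $0<\varepsilon\le1$. There are positive normal lengths such that, for $\varphi=1$, every constrained system optimum is $(1+\varepsilon)$-fair and costs at most $18\,\varepsilon^{-1/2}C(f^{\rm SO})$. Consequently, over all instances with affine latencies, $\rho^{\rm UE}(1+\varepsilon)$ and $\rho^{\rm SO}(1+\varepsilon)$ are $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

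**Proof.** Apply Lemma 4.2 with $N:=\lceil\frac12\varepsilon^{-1/2}\rceil\le\varepsilon^{-1/2}$, and then apply Lemma 4.3. The resulting face is positive, and its optimal cost is at most
$$\left(10N+\frac4{N\varepsilon}\right)C(f^{\rm SO})\le18\,\varepsilon^{-1/2}\,C(f^{\rm SO}).$$
The lower bounds follow from Corollary 3.6. ∎

## 5. SUMMARY AND CONCLUSION

The guarantees of Schulz and Stier-Moses [12] are best possible in a strong sense. No choice of normal lengths, and no other advance selection of paths, ensures an unfairness level $u<p+1$ while always matching the cost of the equilibrium. For latencies $r+qx^p$, we have determined the necessary loss exactly for a single OD pair, and asymptotically for pairs with separate origins. For affine latencies, we have determined it up to a constant factor in all networks.

The loss comes from the objective function. Minimizing total travel time equalizes marginal latencies, and by (2.1) this turns differences in free-flow times into differences in experienced travel times. A system that must guarantee near fairness at moderate cost has to change the objective, as in [6, 9], or constrain experienced travel times directly.

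Three questions remain open. For $p\ge2$, we have no upper bound when the pairs share a tolerance factor and do not have separate origins; the proof of Lemma 4.3 relies on the cost being quadratic. We also do not know whether Theorem 3.4 holds exactly for multiple pairs. Finally, for polynomials with mixed degrees, Proposition 3.7 gives only a lower bound.
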